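# Dilworth's Theorem for Quasi-Dendrograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the influence structure of a quasi-dendrogram can be summarized by an ordinary dendrogram whose blocks are totally ordered. At a single resolution of width $w$, Dilworth's theorem gives a partition into $w$ such blocks. We show that $w^4$ blocks suffice when the partitions must be nested across resolutions, and that the exponent 4 cannot be lowered. We also determine the second order term of the exponent. On $n$ nodes, the worst case ratio between the number of blocks and the width is $\Theta(\sqrt{n/\log n})$. A nearly linear bound holds when there are no long parallel rankings. The worst case bounds carry over to hierarchical clustering of metric spaces under a diameter constraint.

## 1. Introduction

Hierarchical quasi-clustering represents an asymmetric network by a quasi-dendrogram, which specifies at each resolution a set of clusters and a partial order of influence among them (Carlsson et al., 2014). These objects are hard to display. Carlsson et al. interpret their examples by fixing a few resolutions and, in their economic data, listing the totally ordered sets found there. At one resolution such a list can be kept short. By Dilworth's theorem (Dilworth, 1950), the number of totally ordered sets needed to cover the nodes equals the width of the order.

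Lists chosen separately at different resolutions need not be related to one another. If they were nested, they would form an ordinary dendrogram, and one tree would show how short rankings combine into longer ones as influence spreads. This raises a question that does not appear to have been studied: how many rankings are needed when they must be nested? Refining the optimal lists one width at a time gives $w!$ rankings at width $w$, whereas the evident lower bound is $w$.

This paper answers the question. We call the nested families ranking dendrograms (Section 3). Applying the familiar doubling technique to the logarithm of the width gives $w^4$ blocks (Section 3.1). That construction intersects unrelated partitions and makes no further use of the order, so one would expect it to be wasteful. Our main result is that, in the worst case, no ranking dendrogram does substantially better than such intersections (Section 3.2). It follows that the optimal exponent is exactly 4 (Section 3.3).

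We then find the cost of nesting as a function of the number of nodes, up to a constant factor (Section 3.4). We show that the exponent drops to 1 when long parallel rankings are excluded (Section 3.5), and we discuss computation (Section 3.6). Finally, we transfer the worst case bounds to the clustering of metric spaces (Section 4). The longer proofs are collected in the supplementary material.

## 2. Preliminaries

All node sets are finite, logarithms are to base 2, and $[m]=\{1,\dots,m\}$. We write $|P|$ for the number of blocks of a partition $P$, and $P\wedge P'$ for the common refinement of two partitions. A *dendrogram* on $X$ is a right continuous family of partitions $R(\delta)$, $\delta\ge0$, that starts with singletons, coarsens as $\delta$ grows, and ends with $\{X\}$.

A *quasi-ultrametric* is a function $\tilde u:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal and satisfies $\tilde u(x,x')\le\max(\tilde u(x,x''),\tilde u(x'',x'))$. By Theorem 1 of Carlsson et al. (2014), quasi-ultrametrics and quasi-dendrograms are equivalent, and we identify them. Directed single linkage leaves every quasi-ultrametric unchanged, so all of our examples are outputs of that method.

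Node $x$ *influences* $x'$ at resolution $\delta$ if $\tilde u(x,x')\le\delta$. This relation is reflexive and transitive, and its classes of mutual influence are the *clusters*. Any list of $k$ partial orders nested by inclusion has an *associated* quasi-dendrogram. In it, the orders appear as the influence relations at resolutions $1,\dots,k$, smallest first, and all nodes merge at resolution $k+1$.

Two nodes are *comparable* at resolution $\delta$ if at least one influences the other. A set is *ranked* if its nodes are pairwise comparable. We avoid the word chain, which Carlsson et al. use for paths. The *width* $w(\delta)$ is the largest size of a set of pairwise incomparable nodes. It is a non-increasing, right continuous step function. Dilworth's theorem, applied to the partial order on the clusters, states that $w(\delta)$ is also the least number of ranked sets that partition $X$.

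For an integer $b\ge1$, let $\theta_b=\min\{\delta: w(\delta)\le b\}$, and fix a partition $Q_b$ of $X$ into at most $b$ sets ranked at resolution $\theta_b$. The blocks of $Q_b$, and all their subsets, are ranked at every resolution of width at most $b$.

## 3. Ranking dendrograms

**Definition 1.** A *ranking dendrogram* of a quasi-dendrogram on $X$ is a dendrogram $R$ on $X$ such that, for every $\delta$, each block of $R(\delta)$ is ranked at resolution $\delta$.

We always have $|R(\delta)|\ge w(\delta)$, and equality at all resolutions may be impossible. Take six nodes $a_1,a_2,b_1,b_3,c_2,c_3$. At resolution 1, let a node influence those with the same letter and a larger subscript. At resolution 2, let it influence all those with a larger subscript. The widths are 3 and 2. The only optimal partition at resolution 1 is by letter. Any two letters share a subscript, so no two of its blocks can merge at resolution 2.

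**Remark 1 (Splitting clusters).** Definition 1 allows a cluster to be divided among several ranked sets. Without this freedom there is no bound in terms of the width. Take nodes $a_i,b_i$ for $i\in[m]$, each influencing all nodes of larger subscript from resolution 1 on. Let $a_i$ and $b_i$ be incomparable until they merge at resolution $i+1$. Suppose that $R$ never splits a cluster, and form the multigraph on the blocks of $R(1)$ with an edge for each pair $a_i,b_i$. If $i$ were the largest index on a cycle, then $a_i$ and $b_i$ would share a block at resolution $i$, while still incomparable. Hence the multigraph is a forest and $|R(1)|\ge m+1$, although $w(1)=2$.

### 3.1. Construction by refinement

Nesting can be enforced by intersecting optimal partitions at selected widths.

**Proposition 1.** *Let $1=b_0<b_1<b_2<\cdots$ be integers. Every quasi-dendrogram has a ranking dendrogram $R$ with $|R(\delta)|=1$ when $w(\delta)=1$, and*
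$$|R(\delta)|\le b_1b_2\cdots b_s\qquad\text{when } b_{s-1}<w(\delta)\le b_s .$$

*Proof.* Put $R(\delta)=\{X\}$ in the first case and $R(\delta)=Q_{b_1}\wedge\dots\wedge Q_{b_s}$ in the second. The latter partition refines $Q_{b_s}$, so its blocks are ranked. In particular, they are singletons at $\delta=0$. Nesting and right continuity follow from the properties of $w$. ∎

There is a tradeoff in choosing the $b_s$. Each selected width adds a factor to all later counts, while a long gap forces the use of a partition meant for a much larger width.

### 3.2. Near optimality of refinement

The next theorem shows that every ranking dendrogram is subject to this tradeoff, however it is constructed.

**Theorem 1.** *Let $1\le m_1<\dots<m_k$ be integers. There is a quasi-dendrogram with resolutions $\delta_1>\dots>\delta_k$ of widths $w(\delta_i)=2^{m_i}$ that has the following property. For every ranking dendrogram $R$ there are indices $0=i_0<i_1<\dots<i_q=k$ such that*
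$$\log|R(\delta_j)|\ \ge\ m_{i_1}+\dots+m_{i_s}-4i_s\log(m_{i_s}+3)\qquad\text{for } i_{s-1}<j\le i_s. \tag{1}$$

With $b_s=2^{m_{i_s}}$, Proposition 1 achieves $\log|R(\delta_j)|\le m_{i_1}+\dots+m_{i_s}$. Thus, for a fixed number of resolutions, the two results describe all block counts that can be guaranteed simultaneously, up to polylogarithmic factors.

At each resolution $\delta_i$, the example is a sequence of stages, each made of $2^{m_i}$ parallel rankings. At the next coarser resolution every stage is cut into shorter ones, and the rankings are bundled differently in each. We show that a partition at the coarser resolution must either keep the finer rankings nearly separate or cut each of them into many pieces. We also show that the numbers of pieces multiply across resolutions.

### 3.3. The optimal exponent

Optimizing the selected widths gives the hierarchical form of Dilworth's theorem.

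**Theorem 2.** *Write $w=w(\delta)$. There is an absolute constant $w_0$ such that the following hold.*

*(i) Every quasi-dendrogram has a ranking dendrogram with $|R(\delta)|\le w^4$ at every resolution, and*
$$|R(\delta)|\le w^{\,4-1/(\log\log w)^2}\qquad\text{whenever } w\ge w_0 .$$

*(ii) For all $c>1$ and $K\ge4$ there is a quasi-dendrogram for which every ranking dendrogram has a resolution with $w\ge K$ and*
$$|R(\delta)|> w^{\,4-c/(\log\log w)^2}.$$

In particular, no bound of the form $Cw^{4-\varepsilon}$ is valid.

The number 4 comes from online bidding. In that problem one submits increasing bids until an unknown threshold is reached, pays their sum, and compares the payment with the threshold. It is folklore that doubling achieves the optimal ratio 4. Chrobak et al. (2005) prove this fact and show that bidding is equivalent to choosing nested sets of medians of optimal cost and small size. Theirs is the closest earlier result that we know. Doubling also underlies the hierarchical clustering guarantees of Dasgupta & Long (2005) and Lin et al. (2006).

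Sets of medians are combined by union, so their sizes add. Partitions are combined by refinement, so their sizes multiply and the bidding takes place in the exponent. The new ingredient is Theorem 1, which extracts a sequence of bids from an arbitrary ranking dendrogram. For the second order term we use a discrete form of Kneser's classical oscillation criterion.

**Remark 2 (On-line partitions).** In on-line chain partitioning, the elements of one fixed order arrive in sequence and must be assigned immediately; see Bosek & Krawczyk (2018). In our problem the whole input is known and the relation grows. The loss in Theorem 2 is due to nesting alone.

### 3.4. Dependence on the number of nodes

The examples in Theorem 1 have many more nodes than their width. To measure the loss on a given number of nodes, let $\rho(n)$ be the maximum, over quasi-dendrograms on $n$ nodes, of
$$\min_R\ \max_{\delta\ge0}\ \frac{|R(\delta)|}{w(\delta)},$$
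where $R$ ranges over ranking dendrograms.

**Theorem 3.** $\rho(n)=\Theta\big(\sqrt{n/\log n}\big)$.

Using one optimal partition for widths up to $\sqrt n$, and singletons for larger widths, gives $O(\sqrt n)$. The further gain comes from selecting different widths in different parts of the node set. The matching example is a planar grid of points, ordered strip by strip.

### 3.5. Excluding long parallel rankings

Both lower bounds use long rankings that run side by side. Call a quasi-dendrogram *$r$-free* if at no resolution are there two ranked sets of $r$ nodes each, with every node of one incomparable to every node of the other.

**Theorem 4.** *Every $r$-free quasi-dendrogram has a ranking dendrogram with one block when $w(\delta)=1$, and otherwise*
$$|R(\delta)|\le 16\,r\,w(\delta)\,\lceil\log w(\delta)\rceil^2 .$$

For each fixed $r$, the exponent is therefore 1. The same exclusion is known to make the First-Fit algorithm efficient on a single order (Bosek et al., 2010). Our proof weights nodes by a stationary distribution, a device taken from work on majority colourings (Knox & Šámal, 2017; Girão et al., 2017), and applies it to all resolutions at once.

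### 3.6. Algorithms

The width at a given resolution and an optimal partition can be found by one bipartite matching (Fulkerson, 1956). Binary search over the values of $\tilde u$ then finds $Q_b$ with $O(\log n)$ matchings. Theorem 2(i) uses $O(\log\log n)$ partitions $Q_b$ and Theorem 3 uses $O(\log n)$, so both constructions run in polynomial time. Exact optimization is harder.

**Proposition 2.** *It is NP-hard to decide whether a given quasi-dendrogram has a ranking dendrogram with $|R(\delta)|=w(\delta)$ for all $\delta$.*

## 4. Applications

Consider first the migration network of Carlsson et al. (2014), restricted to five western states. At resolution 0.921 they find that California influences the other four, that Oregon and Washington form a cluster, and that Arizona influences Nevada. The width is 2. One optimal partition consists of the ranking California, Arizona, Nevada and the tied pair Oregon, Washington. At resolution 0.922 these blocks merge into a single ranking, in which Oregon and Washington tie with California. As this shows, a merger may insert one ranking into another rather than append it.

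The results also apply to symmetric data. For a finite metric space, let $\kappa(\delta)$ be the least number of sets of diameter at most $\delta$ that partition it. Arutyunova & Röglin (2022) prove that if a hierarchy may use no extra clusters, then its diameters must exceed the optimal ones by a factor of $3+2\sqrt2$ in the worst case, and that this factor suffices. We obtain the complementary statement, in which the diameters are exact and the number of clusters may grow.

**Corollary 1.** *Theorems 2 and 3 hold for finite metric spaces, with $\kappa$ in place of $w$, and with dendrograms whose blocks at resolution $\delta$ have diameter at most $\delta$ in place of ranking dendrograms.*

*Proof.* The upper bounds use only optimal partitions and the fact that a permitted block remains permitted on passing to a subset or a larger resolution. For the lower bounds, given $\tilde u$ with maximum $\Delta$, put
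$$d(x,x')=\Delta+\min\big(\tilde u(x,x'),\tilde u(x',x)\big)\qquad(x\ne x').$$
These values lie in $(\Delta,2\Delta]$, so $d$ is a metric. A set has diameter at most $\Delta+\delta$ exactly when it is ranked at resolution $\delta$. ∎

## 5. Conclusion

We studied summaries of a quasi-dendrogram by nested families of rankings. Their size can be bounded in terms of the width alone, but Dilworth's bound $w$ must be replaced by $w^{4-o(1)}$. On $n$ nodes, the worst case loss is a factor of order $\sqrt{n/\log n}$. Without long parallel rankings, the loss is polylogarithmic in the width. We do not know whether the logarithmic factors in that last bound are needed.

## References

Arutyunova, A. and Röglin, H. The price of hierarchical clustering. arXiv:2205.01417, 2022.

Bosek, B. and Krawczyk, T. On-line partitioning of width $w$ posets into $w^{O(\log\log w)}$ chains. arXiv:1810.00270, 2018.

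Bosek, B., Krawczyk, T., and Szczypka, E. First-Fit algorithm for the on-line chain partitioning problem. *SIAM J. Discrete Math.*, 23, 2010.

Carlsson, G., Mémoli, F., Ribeiro, A., and Segarra, S. Hierarchical quasi-clustering methods for asymmetric networks. *ICML*, 2014. arXiv:1404.4655.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. Oblivious medians via online bidding. arXiv:cs/0504103, 2005.

Dasgupta, S. and Long, P. M. Performance guarantees for hierarchical clustering. *J. Comput. System Sci.*, 70:555–569, 2005.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Ann. of Math.*, 51:161–166, 1950.

Fulkerson, D. R. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.*, 7:701–702, 1956.

Girão, A., Kittipassorn, T., and Popielarz, K. Generalised majority colourings of digraphs. arXiv:1701.03780, 2017.

Knox, F. and Šámal, R. Linear bound for majority colourings of digraphs. arXiv:1701.05715, 2017.

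Lin, G., Nagarajan, C., Rajaraman, R., and Williamson, D. P. A general approach for incremental approximation and hierarchical clustering. *SODA*, 2006.

## A. Supplementary Material

### A.1. Proof of Theorem 1

**The quasi-dendrogram.** Put $w_i=2^{m_i}$. Call a surjection *balanced* if its fibres have equal size. For $i<k$, let $T_i$ be the set of balanced maps $[w_{i+1}]\to[w_i]$, with an arbitrary linear order. Let
$$X=T_{k-1}\times\dots\times T_1\times[w_k],$$
with the lexicographic order $\le$. For $x=(t_{k-1},\dots,t_1,z)$, define its *stage* $E_i$ and its *track* $Z_i$ at level $i$ by
$$E_i=(t_{k-1},\dots,t_i),\qquad Z_k=z,\qquad Z_i=t_i(Z_{i+1}),$$
where $E_k$ is the empty tuple. Declare $x\preceq_i x'$ if $x\le x'$ and either $E_i(x)\ne E_i(x')$ or $Z_i(x)=Z_i(x')$.

The stages are intervals of $\le$. Hence $\preceq_i$ is a partial order, in which two nodes are incomparable exactly when they have the same stage and different tracks. Its width is $w_i$. Nodes with equal $E_i$ and different $Z_i$ have equal $E_{i+1}$ and different $Z_{i+1}$, so $\preceq_{i+1}$ is contained in $\preceq_i$. Take the associated quasi-dendrogram, in which $\preceq_i$ appears at $\delta_i=k+1-i$.

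**Two moment bounds.** Fix a ranking dendrogram $R$. Let $C_j(x)$ be the block of $R(\delta_j)$ containing $x$, and put $a_j=|R(\delta_j)|$. Give $X$ the uniform distribution. For functions $U,V$ on $X$, let $p(U\mid V)$ be the random variable whose value at $x$ is $\Pr[U=U(x)\mid V=V(x)]\in(0,1]$. For $1\le j\le i\le k$, define
$$g_{ji}=-\log p(C_j\mid E_i,Z_k),\qquad \mu_{ji}=-\log p(Z_i\mid C_j,E_i),\qquad \Phi_{ji}=g_{ji}-\mu_{ji}.$$
Within a stage of level $i$, the first quantity measures how finely the blocks cut a track of level $k$. The second measures how many tracks of level $i$ share a block.

Since blocks are ranked, $(C_j,E_j)$ determines $Z_j$. Since $R$ is nested, $C_i$ determines $C_j$ for $j\le i$. Thus, at every node,
$$\mu_{jj}=0,\qquad \Phi_{ii}=g_{ii}\ge g_{ji}\ge0. \tag{2}$$

**Lemma 1.** *For $j\le i\le k$, with $i<k$ in the second inequality,*
$$\mathbb E\,2^{\Phi_{ji}+m_i}\le a_j,\qquad \mathbb E\,2^{\Phi_{ji}+\min(\mu_{j,i+1},\,m_i)-g_{j,i+1}}\le m_i+2 .$$

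*Proof.* For the first inequality, condition throughout on $E_i$. Then $Z_k$ is uniform, and $Z_i=\tau(Z_k)$ for a fixed balanced map $\tau$. Let $c$ range over the blocks of positive probability. The pair $(Z_k,C_j)=(z,c)$ has probability $\Pr[c\mid z]/w_k$. When this is positive, the factor $\Pr[c\mid z]$ cancels $2^{g_{ji}}$. The expectation is therefore at most
$$\sum_c\sum_z\frac{w_i}{w_k}\Pr[Z_i=\tau(z)\mid c]=\sum_c\sum_{\zeta\in[w_i]}\Pr[Z_i=\zeta\mid c]\le a_j .$$

For the second inequality, condition throughout on $E_{i+1}$. Then $t=t_i$ is uniform on $T_i$ and independent of $z=Z_k$, and $v=Z_{i+1}$ is a function of $z$. Put $\nu_{c,t}(\zeta)=\Pr[Z_i=\zeta\mid c,t]$, with $\nu_{c,t}=0$ if $\Pr[c,t]=0$. The triple $(t,z,c)$ has probability $\Pr[t]\Pr[z]\Pr[c\mid t,z]$. When this is positive, the variable to be averaged equals
$$\frac{\Pr[c\mid z]}{\Pr[c\mid t,z]}\ \nu_{c,t}(t(v))\ \min\Big(\frac1{\Pr[v\mid c]},\,w_i\Big).$$
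Put $\omega_c(v)=\min(1,w_i\Pr[v\mid c])$. Cancel $\Pr[c\mid t,z]$, extend the sum to all $t$, and group the values of $z$ by $v$. The expectation is then at most
$$\sum_c\Pr[c]\sum_t\Pr[t]\sum_v\omega_c(v)\,\nu_{c,t}(t(v))\ \le\ \sum_c\Pr[c]\ \mathbb E_t\max_{\zeta\in[w_i]}L_{c,\zeta}, \tag{3}$$
where $L_{c,\zeta}=\sum_{v\in t^{-1}(\zeta)}\omega_c(v)$ and $t$ is uniform on $T_i$.

The fibre $t^{-1}(\zeta)$ is a uniformly random subset of relative size $1/w_i$. It contains a given set $S$ with probability at most $w_i^{-|S|}$. We also have $2^\omega\le1+\omega$ on $[0,1]$, and $\sum_v\omega_c(v)\le w_i$. Expanding the product over the fibre gives
$$\mathbb E_t\,2^{L_{c,\zeta}}\le\mathbb E_t\prod_{v\in t^{-1}(\zeta)}\big(1+\omega_c(v)\big)\le\prod_v\Big(1+\frac{\omega_c(v)}{w_i}\Big)\le e .$$
By Jensen's inequality, $\mathbb E_t\max_\zeta L_{c,\zeta}\le\log(ew_i)\le m_i+2$. Substituting in (3) completes the proof. ∎

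**Selecting the indices.** Put $\lambda_i=4\log(m_i+3)$, and consider the inequalities
$$\log a_j\ge\Phi_{ji}+m_i-\lambda_i\qquad(j\le i\le k), \tag{4}$$
$$g_{j,i+1}\ge\Phi_{ji}+\min(\mu_{j,i+1},m_i)-\lambda_i\qquad(j\le i<k). \tag{5}$$
By Lemma 1, Markov's inequality and $m_i\ge i$, the probability that any of them fails is at most
$$\sum_i i\,(m_i+3)\,2^{-\lambda_i}\le\sum_{i\ge1}(i+3)^{-2}<1 .$$
Fix a node at which all of them hold, and evaluate every random variable there.

Set $i_0=0$. Given $i_{s-1}<k$, put $j=i_{s-1}+1$, and let $i_s$ be the least $i\ge j$ such that $i=k$ or $\mu_{j,i+1}\ge m_i$. We prove by induction on $s$ that
$$\Phi_{jj}\ge m_{i_1}+\dots+m_{i_{s-1}}-\sum_{i<j}\lambda_i . \tag{6}$$
For $s=1$ this follows from (2). Assume it for $s$. For $j\le i<i_s$ we have $\mu_{j,i+1}<m_i$, so (5) reads $\Phi_{j,i+1}\ge\Phi_{ji}-\lambda_i$. Hence
$$\Phi_{j,i_s}\ge m_{i_1}+\dots+m_{i_{s-1}}-\sum_{i<i_s}\lambda_i . \tag{7}$$
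If $i=i_s<k$, the minimum in (5) is $m_i$. Together with (2), this gives
$$\Phi_{i+1,i+1}\ge g_{j,i+1}\ge\Phi_{ji}+m_i-\lambda_i,$$
and (6) follows for $s+1$.

Finally, (4) and (7) give $\log a_j\ge m_{i_1}+\dots+m_{i_s}-\sum_{i\le i_s}\lambda_i$ for $j=i_{s-1}+1$. Both $(a_j)$ and $(\lambda_i)$ are non-decreasing, so (1) follows. ∎

### A.2. Proof of Theorem 2

In both parts, $\beta_s$ is a positive sequence with partial sums $S_s=2^sy_s$, where $S_0=0$. We use the identities
$$\beta_s=2^{s-1}(2y_s-y_{s-1}),\qquad 4\beta_s-S_{s+1}=2^{s+1}(2y_s-y_{s-1}-y_{s+1}). \tag{8}$$

**Part (i).** Take $y_s=\sqrt s$. Then $2^{s-1}\sqrt s\le\beta_s\le2^{s-1}\sqrt s\,(1+1/s)$. The inequality $\sqrt{1+\epsilon}+\sqrt{1-\epsilon}\le2-\epsilon^2/4$, with $\epsilon=1/s$, gives
$$4\beta_s-S_{s+1}\ge2^{s-1}s^{-3/2}\ge\frac{\beta_s}{s(s+1)} .$$
Apply Proposition 1 to the increasing sequence $b_s=\lfloor2^{\beta_s}\rfloor$, which starts with $b_1=4$. For $w\le4$, the bound $|R(\delta)|\le w^4$ is immediate. If $b_s<w\le b_{s+1}$ with $s\ge1$, then $\log w>\beta_s$, and
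$$\log|R(\delta)|\le S_{s+1}\le\Big(4-\frac1{s(s+1)}\Big)\log w .$$
For $s\ge16$ we have $\log\log w\ge\log\beta_s\ge s+1$. This proves (i) with $w_0=b_{16}+1$.

**Part (ii).** Suppose that the statement fails for some $c>1$ and $K$. Choose a positive integer $N$ with $2^{N^2}\ge K$, and put $m_i=(i+N)^2$. For every $k$, apply Theorem 1 to a ranking dendrogram that obeys the supposed upper bound. Taking $j=i_s+1$, we obtain a sequence $0=i_0<\dots<i_q=k$ with
$$m_{i_1}+\dots+m_{i_{s+1}}-4i_{s+1}\log(m_{i_{s+1}}+3)\le m_{i_s+1}\Big(4-\frac c{\log^2m_{i_s+1}}\Big)\qquad(0\le s<q). \tag{9}$$
Since $m_i-4i\log(m_i+3)\to\infty$, inequality (9) bounds $i_{s+1}$ in terms of $i_s$. The finite increasing sequences satisfying (9) thus form an infinite, finitely branching tree. By König's lemma, some infinite sequence satisfies (9) for all $s$.

For this sequence, put $\beta_s=m_{i_s}$. The subtracted term on the left of (9) is $O(\beta_{s+1}^{2/3})$, and hence $O(\beta_s^{-1/3})\,S_{s+1}$. Also $m_{i_s+1}=\beta_s(1+O(\beta_s^{-1/2}))$. As $s\to\infty$, it follows that
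$$4\beta_s-S_{s+1}\ge(c-o(1))\,\frac{\beta_s}{\log^2\beta_s}. \tag{10}$$
By (8), the differences $d_s=y_s-y_{s-1}$ are non-increasing from some index $s_0$ on. Since $y_s>0$, they are also non-negative from there on. Consequently $y_s=O(s)$, $\log\beta_s\le s+O(\log s)$, and eventually $\beta_s\ge2^{s-1}y_s$.

Fix $\gamma$ with $1/4<\gamma<c/4$. For large $s$, (8) and (10) give $d_s-d_{s+1}\ge\gamma y_s/s^2$. The ratios $v_s=d_s/y_s\ge0$ therefore satisfy
$$v_s-v_{s+1}=\frac{d_s-d_{s+1}}{y_s}+\frac{d_{s+1}^2}{y_sy_{s+1}}\ge\frac\gamma{s^2}+v_{s+1}^2 .$$
Summing gives $v_s\ge\sum_{t\ge s}(\gamma t^{-2}+v_{t+1}^2)$. The number $\alpha=\liminf sv_s$ is finite, because $y_s\ge(s-s_0)d_s$. Multiplying by $s$ and taking lower limits yields $\alpha\ge\gamma+\alpha^2$. This is impossible, since $\alpha-\alpha^2\le1/4<\gamma$. ∎

### A.3. Proof of Theorem 3

**Upper bound.** Let $n\ge16$, $W=\lceil\sqrt{n\log n}\rceil$ and $J=\lfloor\frac14\log n\rfloor$. Distribute the blocks of $Q_W$ into $J$ groups of at most $\lceil W/J\rceil$ blocks each, and let $X_1,\dots,X_J$ be the unions of the groups. Write $w=w(\delta)$, and put $R(\delta)=\{X\}$ when $w=1$. Otherwise, partition each $X_g$ separately:

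- by $Q_{2^g}$, if $1<w\le2^g$;
- by $Q_{2^g}\wedge Q_W$, if $2^g<w\le W$;
- into singletons, if $w>W$.

These partitions are nested and their blocks are ranked. If $w>W$, then $|R(\delta)|/w\le n/W$. If $1<w\le W$, then
$$|R(\delta)|\le\sum_{g\le J}2^g+\sum_{g:\,2^g<w}2^g\lceil W/J\rceil\le2n^{1/4}+2w\lceil W/J\rceil .$$
In both cases the ratio is $O(\sqrt{n/\log n})$.

**Lower bound.** For $n\ge4$, let $J$ be the largest integer with $J4^J\le n$. Put $H=2^J$ and $\ell=JH$. Consider the grid of nodes $(c,y)$ with column $c\in[\ell]$ and row $y\in\{0,\dots,H-1\}$. For $0\le j\le J$, a *$j$-strip* is the set of nodes with a given value of $\lfloor y/2^j\rfloor$.

Put $(c,y)\preceq_j(c',y')$ if the first node lies in a lower $j$-strip than the second, or if they lie in the same $j$-strip and satisfy $c\le c'$ and $y\le y'$. Put $(c,y)\preceq_{J+1}(c',y')$ if $c=c'$ and $y\le y'$. These are partial orders, and $\preceq_{j+1}$ is contained in $\preceq_j$. The width of $\preceq_{J+1}$ is $\ell$. For $j\le J$ the width of $\preceq_j$ is at most $2^j$, because each class of rows modulo $2^j$ is ranked.

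To reach $n$ nodes, add a totally ordered set above the grid in all these orders. This changes no width. Take a ranking dendrogram of the associated quasi-dendrogram with $|R(\delta)|\le\rho\,w(\delta)$ throughout. Let $R_j$ be its restriction to the grid at the resolution of $\preceq_j$.

For $j\le J$, let $N_j$ count the nonempty intersections of a block of $R_j$, a $j$-strip and a column. Then $N_0=\ell H$. Each block of $R_{J+1}$ lies in one column and in one block of $R_J$, and there is only one $J$-strip. Hence $N_J\le|R_{J+1}|\le\rho\ell$.

To pass from $N_j$ to $N_{j-1}$, first halve the strips and then replace $R_j$ by the coarser $R_{j-1}$. The second step cannot increase the count. For the first, fix a block of $R_j$ and a $j$-strip. At most one column contains nodes of the block in both halves of the strip. Indeed, if columns $c<c'$ both did, an upper node in $c$ and a lower node in $c'$ would be incomparable. Therefore
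$$N_{j-1}\le N_j+|R_j|\,H/2^j\le N_j+\rho H .$$
Summing gives $\ell H\le\rho\ell+\rho JH=2\rho\ell$, so $\rho\ge H/2$. By the choice of $J$,
$$n<(J+1)4^{J+1}\le8JH^2\le4H^2\log n .$$
Thus $\rho\ge\frac14\sqrt{n/\log n}$. ∎

### A.4. Proof of Theorem 4

For $j\ge1$, let $G_j$ be the graph joining the nodes that are incomparable at resolution $\theta_{2^j}$.

**Lemma 2.** *The graph $G_j$ has an orientation with all out-degrees at most $r2^j$.*

*Proof.* Let $A$ and $B$ be nonempty subsets of two different blocks of $Q_{2^j}$. Choose $a\in A$ influencing all of $A$, and $b\in B$ influencing all of $B$. Suppose that $a'\in A$ is incomparable to $b$, and that $b'\in B$ is incomparable to $a$. If $a'$ influenced $b'$, then so would $a$. If $b'$ influenced $a'$, then so would $b$. Hence $a'$ and $b'$ are incomparable.

Since the quasi-dendrogram is $r$-free, one of $a,b$ has fewer than $r$ neighbours in the opposite set. Orient those edges away from it, delete it, and repeat. This orients the edges between two blocks with out-degrees below $r$. There are at most $2^j$ blocks, and no edge lies within a block. ∎

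Fix these orientations. For nodes $x,x'$, let $M_0(x,x')$ be the sum of $1/(2rj^22^j)$ over all $j$ for which $G_j$ has an arc from $x$ to $x'$. Each row of $M_0$ sums to at most $\frac12\sum_jj^{-2}<1$. Spreading the deficit evenly over each row gives a stochastic matrix $M\ge M_0$ with positive entries. Let $\pi>0$ be its stationary distribution. Give each pair of distinct nodes the weight
$$\pi(x)M(x,x')+\pi(x')M(x',x).$$
The total weight at $x$ is at most $2\pi(x)$.

Put $P_0=\{X\}$, and obtain $P_{t+1}$ by splitting each non-singleton block of $P_t$ along a cut of maximum weight. Each node keeps at most half of its weight within the block on its own side, since otherwise moving it would improve the cut. Thus $|P_t|\le2^t$, and the weight joining $x$ to the rest of its block in $P_t$ is at most $2^{1-t}\pi(x)$. In particular, distinct nodes in one block satisfy $M(x,x')\le2^{1-t}$.

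Let $t_j$ be the least integer with $2^{t_j}>4rj^22^j$. No block of $P_{t_j}$ contains an arc of $G_j$, so its blocks are ranked at every resolution of width at most $2^j$. Put $R(\delta)=P_0$ when $w(\delta)=1$. Otherwise put $R(\delta)=P_{t_j}$ with $j=\lceil\log w(\delta)\rceil$. This is a ranking dendrogram, and
$$|R(\delta)|\le2^{t_j}\le8rj^22^j\le16\,r\,w(\delta)\lceil\log w(\delta)\rceil^2 .$$
∎

### A.5. Proof of Proposition 2

We reduce from 3-colourability. Let $G=(V,E)$ be a graph without isolated vertices, and order its edges linearly. The nodes are the incidences $(v,e)$ with $v\in e$, together with three extra nodes.

At resolution 1, node $(v,e)$ influences $(v,e')$ for $e<e'$, and the extra nodes are isolated. At resolution 2, node $(v,e)$ influences every $(v',e')$ with $e<e'$, as well as the three extra nodes. All nodes merge at resolution 3. Then $w(1)=|V|+3$ and $w(2)=3$.

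The only optimal partition at resolution 1 has one block for each vertex and one for each extra node. A union of these blocks is ranked at resolution 2 exactly when its vertices are independent in $G$ and it contains at most one extra node. Hence a ranking dendrogram that is optimal at every resolution exists if and only if $G$ is 3-colourable. ∎
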